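\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\T{{\rm T}}
\def\0{{\bf 0}}
\def\A{{\bf A}}
\def\H{{\bf H}}
\def\I{{\bf I}}
\def\a{{\bf a}}
\def\b{{\bf b}}
\def\d{{\bf d}}
\def\e{{\bf e}}
\def\q{{\bf q}}
\def\r{{\bf r}}
\def\s{{\bf s}}
\def\t{{\bf t}}
\def\u{{\bf u}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\rt{{\rm root}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The complexity of the modified KKT system in an infeasible
arc-search algorithm for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the optimality system used in Yang's infeasible
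interior-point arc-search algorithm for linearly constrained convex
optimization, in which $\nabla f(\x)$ is replaced by $\nabla^2 f(\x)\x$.
Suppose that the Hessian is $M$-Lipschitz and within $\delta\le 1/2$ of the
identity, and that the feasible set is within distance one of the origin.
For every fixed $M>1$ and small $\epsilon/\delta$, the number of evaluations
needed to solve this system to accuracy $\epsilon$ is
$\Theta(\delta^2/\epsilon^2)$ in the worst case over all dimensions. The lower
bound holds for randomized algorithms that use derivatives of all orders, on
problems with one constraint and $O(\log^2(\delta/\epsilon))$ variables.
Hence no evaluation bound polynomial in $n$ and $\log(1/\epsilon)$ is possible.
The threshold is sharp: logarithmically many evaluations suffice if $M<1$ and
$\delta\le(1-M)/6$. For the explicit objective $-\sum_i\ln x_i$, solving the
system over a polytope, with $\epsilon$ given in binary, is CLS-hard.

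\vspace{0.2in}
\noindent{\bf keywords:} Infeasible interior-point algorithm; Arc-search;
Convex optimization; Lower bound; Bregman projection

\vspace{0.1in}
\noindent MSC class: 90C51 90C25 90C60
\end{abstract}

\section{Introduction}

Interior-point methods have polynomial iteration bounds for many linearly
constrained convex problems. The classical results
\cite{ma90,kz93,nn94} assume that the variation of the Hessian is controlled,
for example by a scaled Lipschitz condition or by compatibility with a barrier.

Yang \cite{yang} proposed an infeasible arc-search algorithm and stated the
bound $O(n^{1.5}\log(1/\epsilon))$ without such a condition. The algorithm
differs from the usual primal-dual methods in its dual residual, which contains
the product $\nabla^2f(\x)\x$ in place of the gradient. We call the resulting
equations the \emph{modified KKT system}. The analysis in \cite{yang} treats
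the Hessian as constant from one iterate to the next. It is therefore natural
to ask what bound could be obtained with a better arc, with a better selection
of the centering parameter and the step size, or with the third derivatives
that the algorithm omits.

The modified system is the KKT system of another problem, the right Bregman
projection of the origin onto the feasible set. Right projections are known to
be nonconvex problems in general \cite{bwyy09}. For general nonconvex
functions with a Lipschitz gradient, Carmon, Duchi, Hinder, and Sidford
\cite{cdhs20} proved that finding an $\epsilon$-stationary point takes
$\Omega(\epsilon^{-2})$ evaluations in dimension polynomial in $1/\epsilon$.
Fixed dimensions are studied in \cite{vavasis93,bm20}, and lower bounds for
gradient--Hessian tradeoffs in logarithmic dimension were recently given in
\cite{wu26}. For explicitly given problems, computing a KKT point of a
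nonconvex quadratic program is complete for the class CLS \cite{fghs24}, which
equals PPAD${}\cap{}$PLS \cite{fghs23}.

These results do not settle the question, because the Bregman distance is
formed from a derivative of $f$. If $f$ has a Lipschitz Hessian, central
differences of width $\tau$ approximate this derivative within $O(\tau^2)$ by
functions with $O(1/\tau)$-Lipschitz Hessians. An algorithm can evaluate these
approximations at every scale $\tau$. In high dimension, a function with a
Lipschitz gradient need not have such approximations at all; compare
\cite{ns73}. If one instead starts from a hard function that itself has a
Lipschitz Hessian, the lower bound cannot exceed $O(\epsilon^{-3/2})$
\cite{np06}.

In this paper, we determine the order of the evaluation complexity when the
Hessian is $M$-Lipschitz and within $\delta\le1/2$ of the identity, and the
feasible set is within distance one of the origin. For fixed $M>1$ and small
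$\epsilon/\delta$, the worst case is $\Theta(\delta^2/\epsilon^2)$, and it
occurs with $O(\log^2(\delta/\epsilon))$ variables. For $M<1$ and
$\delta\le(1-M)/6$, logarithmically many evaluations suffice. Consequently,
the bound of \cite{yang} cannot be attained for the modified system by any
algorithm that evaluates $f$ and its derivatives polynomially many times per
iteration. We also prove CLS-hardness for logarithmic, reciprocal, and
exponential objectives, which are of the types tested in \cite{yang}.

The lower bound hides a chain of random directions behind a bounded change of
variables. This device is taken from \cite{cdhs20}, which builds on
\cite{ny83,ws16}. The new ingredient is a chain organized on a binary tree. It
splits into one smooth component for each length scale, which allows us to
realize it as a derivative of a function with a Lipschitz Hessian without any
logarithmic loss. The upper bound is a standard projected gradient argument.

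Section~\ref{sec:problem} describes the problem and the evaluation model.
Section~\ref{sec:algorithm} gives the algorithm for the upper bounds.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:explicit}
treats explicit objectives, and Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}

Vector norms are Euclidean, and $\|\nabla^jf\|$ is the operator norm of the
$j$th derivative as a multilinear form. We write $(\x,\y)$ for a stacked
vector, $\e_1$ for the first unit vector, and $\Pi_P$ for the Euclidean
projection onto $P$. The letter $C$ denotes an absolute constant whose value
may change from line to line. In particular, it never depends on a dimension.

We consider the problem
\begin{equation}\label{CP}
\min_{\x\in P} f(\x),\qquad
P=\{\x\in\R^n:\ \A_E\x=\b_E,\ \A_I\x\ge\b_I\}\ne\emptyset,
\end{equation}
where $f$ is convex and three times continuously differentiable, and $\A_I$
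has $p\ge1$ rows. Let $\H(\x)=\nabla^2f(\x)$. The residuals and the duality
measure of \cite{yang} are
\begin{equation}\label{residuals}
\begin{aligned}
\r_C&=\H(\x)\x+\A_E^{\T}\y-\A_I^{\T}\z, &\qquad \r_E&=\A_E\x-\b_E,\\
\r_I&=\A_I\x-\s-\b_I, & \mu&=\s^{\T}\z/p.
\end{aligned}
\end{equation}
We call $(\x,\y,\s,\z)$ an \emph{$\epsilon$-solution} of the modified KKT
system if
\begin{equation}\label{test}
(\s,\z)\ge\0,\qquad \max\{\|\r_C\|,\|\r_E\|,\|\r_I\|,\mu\}\le\epsilon .
\end{equation}
These are the terminal conditions (C1)--(C3) of \cite{yang}, after identifying
the two multiplier vectors that are kept equal there.

\begin{proposition}\label{bregman}
Let $g(\x)=f(\0)-f(\x)+\x^{\T}\nabla f(\x)$. Then
\[
\nabla g(\x)=\H(\x)\x,\qquad \nabla^2g(\x)=\H(\x)+\nabla^3f(\x)[\x].
\]
Thus the modified KKT system is the KKT system of $\min_{\x\in P}g(\x)$.
\end{proposition}
\begin{proof}
Differentiate $g$ twice.
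\end{proof}

The function $g$ is the Bregman distance $D_f(\0,\x)$, with the variable in
the second argument. Sections~\ref{sec:algorithm} and~\ref{sec:lower} concern
the following class of problems.

\medskip\noindent{\bf Assumptions:}
\begin{itemize}
\item[(B1)] $\|\H(\x)-\I\|\le\delta$ for all $\x\in\R^n$, where
$0<\delta\le1/2$.
\item[(B2)] $\|\nabla^3f(\x)\|\le M$ for all $\x\in\R^n$.
\item[(B3)] $\|\Pi_P(\0)\|\le1$.
\end{itemize}
Assumption (B3) fixes the unit of length in which $M$ is measured.

An algorithm knows the constraints, $\delta$, $M$, and $\epsilon$, and it learns
$f$ through \emph{evaluations}. An evaluation at any point of $\R^n$, feasible
or not, returns $f$ and all its existing derivatives at that point. The
algorithm may be adaptive and randomized. Computation between evaluations is
not counted. The algorithm of \cite{yang}, with the selection rule of its
appendix, makes one evaluation per iteration.

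\begin{remark}
The original problem (\ref{CP}) is easy under (B1), for every $M$. Its solution
is the fixed point of $\x\mapsto\Pi_P(\x-\nabla f(\x))$, and this map contracts
distances by the factor $\delta$.
\end{remark}

\section{A projection algorithm for the modified system}\label{sec:algorithm}

Proposition~\ref{bregman} suggests applying the projected gradient method to
$g$.

\begin{algorithm}\label{algo} {\bf (a projection algorithm)}\\
Parameters: $\epsilon>0$ and $L=2+2M$. Initial point: $\x^0=\Pi_P(\0)$.\\
{\bf for} iteration $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: Set $\x^{k+1}=\Pi_P\big(\x^k-\H(\x^k)\x^k/L\big)$ and
$\d^k=\x^{k+1}-\x^k$.
\item[] Step 2: Set $\s=\A_I\x^{k+1}-\b_I$. From the optimality conditions of
the projection, obtain $\y$ and $\z\ge\0$ with $\s^{\T}\z=0$ and
\[
L\d^k+\H(\x^k)\x^k+\A_E^{\T}\y-\A_I^{\T}\z=\0 .
\]
\item[] Step 3: If $2L\|\d^k\|\le\epsilon$, return $(\x^{k+1},\y,\s,\z)$.
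\end{itemize}
{\bf end (for)}
\end{algorithm}

\begin{theorem}\label{upper}
Assume (B1)--(B3) and $0<\epsilon\le\delta$. Algorithm~\ref{algo} returns an
$\epsilon$-solution after at most $1+16(1+M)\delta^2/\epsilon^2$ evaluations.
If $M<1$ and $\delta\le(1-M)/6$, it uses at most
$2+\frac{8}{1-M}\ln(2\delta/\epsilon)$ evaluations.
\end{theorem}
\begin{proof}
We have $\x^0=\Pi_P(\x^0-\x^0/L)$. Since $\Pi_P$ is nonexpansive,
\begin{equation}\label{invariant}
\|\x^{k+1}-\x^0\|\le\Big(1-\frac1L\Big)\|\x^k-\x^0\|+\frac{\delta}{L}\|\x^k\|.
\end{equation}
Let $\mathcal B$ be the ball of radius $2\delta$ about $\x^0$. On $\mathcal B$
we have $\|\x\|\le1+2\delta\le2$, so (\ref{invariant}) keeps all iterates in
$\mathcal B$. Also $\|\nabla^2g\|\le L$ on $\mathcal B$. At the returned point,
$\r_C=\nabla g(\x^{k+1})-\nabla g(\x^k)-L\d^k$ has norm at most
$2L\|\d^k\|\le\epsilon$, and the other quantities in (\ref{residuals}) vanish.

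Let $\x\in P$ and $t=\|\x-\x^0\|$. Then $\|\x\|^2\ge\|\x^0\|^2+t^2$.
Integrating the bound $\|\nabla g(\x)-\x\|\le\delta\|\x\|$ along the segment
from $\x^0$ gives
\[
g(\x)-g(\x^0)\ge\frac{t^2}{2}-\delta\Big(t+\frac{t^2}{2}\Big)
\ge\frac{t^2}{4}-\delta t\ge-\delta^2 .
\]
The projection gives $\nabla g(\x^k)^{\T}\d^k\le-L\|\d^k\|^2$, so an iteration
decreases $g$ by at least $L\|\d^k\|^2/2$. This exceeds $\epsilon^2/(8L)$
unless the algorithm stops. The first bound follows.

In the second case, $L\le4$, and the eigenvalues of $\nabla^2g$ on $\mathcal B$
are at least $1-\delta-M(1+2\delta)\ge(1-M)/2$. Step 1 is then a contraction on
$\mathcal B$ with factor $1-(1-M)/8$. By (\ref{invariant}),
$2L\|\d^0\|\le2\delta$, which gives the second bound.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

We first construct a function $G$ for which $\|\w\|^2/2+G(\w)$ has no
approximate stationary point before the end of a long chain. We then write $G$
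as a partial derivative of a function with bounded third derivatives, show that
the chain can only be discovered one link at a time, and finally build the
convex objective.

\subsection{A chain on a binary tree}

Fix two nondecreasing $C^\infty$ functions $W:\R\to[0,1]$ and $S:\R\to[0,2]$
such that
\[
\begin{aligned}
&W=0 \text{ on }(-\infty,1], &\qquad& W=1\text{ on }[2,\infty),\\
&S=0\text{ on }(-\infty,1/2], && S'\ge1\text{ on }[1,2].
\end{aligned}
\]
Let $\chi(t)=1-W(|t|)$. For $\t\in\R^m$, define
\[
\xi(\t)=\chi(\|\t\|/8)\,\t,\qquad \omega(\t)=\chi(\|\t\|/4)\,\|\t\|^2/2 .
\]
These maps are smooth, and their derivatives of orders $0,\ldots,3$ are bounded
independently of $m$. We have $\|\xi\|\le16$, and $\xi(\t)=\t$ for
$\|\t\|\le8$. The function $\|\t\|^2/2-\omega(\t)=W(\|\t\|/4)\|\t\|^2/2$ is
radial and nondecreasing in $\|\t\|$. Hence
\begin{equation}\label{radial}
\t-\nabla\omega(\t)=\theta(\t)\,\t,\qquad \theta(\t)\ge0,
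\end{equation}
where $\theta(\t)=0$ for $\|\t\|\le4$ and $\theta(\t)=1$ for $\|\t\|\ge8$.

Take a complete binary tree whose root has height $K\ge1$ and whose leaves have
height $0$. The left and right children of a node $\nu$ are $\nu0$ and $\nu1$.
Height $k$ has the length scale
\[
\sigma_k=2^{k/2}\sigma_0,
\]
where $\sigma_0\ge1$ is an absolute constant chosen in Lemma~\ref{gradient}.
The variable is $\w=(\u_0,\v_0,\ldots,\u_K,\v_K)$ with $\u_k,\v_k\in\R^m$. All
nodes of height $k$ share the blocks $\u_k$ and $\v_k$. Each node has a unit
vector $\b_\nu\in\R^m$, and each internal node also has a unit vector
$\a_\nu\in\R^m$. For $\nu$ of height $k$, put
\[
\alpha_\nu=\a_\nu^{\T}\xi(\u_k/\sigma_k),\qquad
\beta_\nu=\b_\nu^{\T}\xi(\v_k/\sigma_k).
\]
These functions of $\w$ take values in $[-16,16]$.

Define $U_0=32\sigma_0$, $B_k=U_{k-1}+32\sigma_k$, and $U_k=2B_k+2\sigma_k$.
Since $U_k=2U_{k-1}+66\sigma_k$,
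\begin{equation}\label{amplitude}
U_k\le2^k\sigma_0\Big(32+66\sum_{j\ge1}2^{-j/2}\Big)\le200\,\sigma_k^2/\sigma_0 .
\end{equation}
For a leaf, let $h_\nu=\sigma_0(16+\beta_\nu)$. For a node of height $k\ge1$,
let
\begin{equation}\label{recursion}
\begin{aligned}
h_\nu^-&=h_{\nu0}+\sigma_kW(\beta_{\nu0})(16+\alpha_\nu),\\
h_\nu^+&=h_{\nu1}+\sigma_kW(\beta_{\nu1})(16+\beta_\nu)+B_k,\\
h_\nu&=\sigma_kS(\alpha_\nu)+(1-W(\alpha_\nu))\,h_\nu^-+W(\alpha_\nu)\,h_\nu^+ .
\end{aligned}
\end{equation}
Induction on the height gives
\begin{equation}\label{order}
0\le h_\nu^-\le B_k\le h_\nu^+\le2B_k,\qquad 0\le h_\nu\le U_k .
\end{equation}
Finally, let
\begin{equation}\label{defG}
G(\w)=-h_\rt-\sum_{k=0}^K\sigma_k^2
\big[\omega(\u_k/\sigma_k)+\omega(\v_k/\sigma_k)\big].
\end{equation}

The condition $\beta_\nu\ge2$ signals that the subtree of $\nu$ is finished.
Finishing the left subtree pushes $\alpha_\nu$ upward, which turns the left
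subtree off and the right subtree on. Finishing the right subtree then pushes
$\beta_\nu$ upward.

\begin{lemma}\label{gradient}
If $\sigma_0$ is a sufficiently large absolute constant, then
$\|\w+\nabla G(\w)\|\ge1/2$ whenever $\beta_\rt(\w)<2$.
\end{lemma}
\begin{proof}
Walk down from the root as follows. Stop at $\nu$ if it is a leaf or if
$\alpha_\nu\in[1,2]$. Otherwise, select the child $\nu'=\nu0$ if $\alpha_\nu<1$
and $\nu'=\nu1$ if $\alpha_\nu>2$. Stop at $\nu$ if $\beta_{\nu'}\ge2$, and move
to $\nu'$ if not. Let $\nu$ be the final node and $k$ its height. By
construction, $\beta_\nu<2$.

Regard $h_\rt$ as a function of the scalars $\alpha$ and $\beta$ of all the
nodes. At each proper ancestor of $\nu$, the factor $W(\alpha)$ is locally
constant and selects the branch containing $\nu$. Locally, therefore,
\[
h_\rt=h_\nu+\sigma_{k+1}W(\beta_\nu)(16+\gamma)
+(\text{terms in scalars of heights greater than }k),
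\]
where $\gamma$ is one of the two scalars of the parent. The middle term is
absent if $\nu$ is the root. Thus $\nu$ is the only node of height $k$ whose
scalars can have nonzero partial derivatives. The middle term is nondecreasing
in $\beta_\nu$. If $\nu$ is internal, then
\[
\frac{\partial h_\nu}{\partial\alpha_\nu}
=\sigma_kS'(\alpha_\nu)+W'(\alpha_\nu)(h_\nu^+-h_\nu^-)
+\sigma_k(1-W(\alpha_\nu))W(\beta_{\nu0}),
\]
and all three terms are nonnegative by (\ref{order}). There are two cases.
\begin{itemize}
\item If $\alpha_\nu\in[1,2]$, or if $\alpha_\nu<1$ and $\beta_{\nu0}\ge2$,
then $\partial h_\rt/\partial\alpha_\nu\ge\sigma_k$.
\item If $\nu$ is a leaf, or if $\alpha_\nu>2$ and $\beta_{\nu1}\ge2$, then
$\partial h_\rt/\partial\beta_\nu\ge\sigma_k$.
\end{itemize}
In either case, we have found a scalar whose value is at most $2$ and whose
partial derivative $\kappa$ is at least $\sigma_k$. By (\ref{amplitude}) and
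(\ref{order}), also $\kappa\le C(\sigma_k+U_k)\le C\sigma_k^2/\sigma_0$, with
$C$ independent of $\sigma_0$.

Write this scalar as $\d^{\T}\xi(\t)$, where $\d$ is its unit vector and
$\sigma_k\t$ is its block. By (\ref{radial}), the corresponding block of
$\w+\nabla G(\w)$ is
\begin{equation}\label{block}
\sigma_k\theta(\t)\,\t-\frac{\kappa}{\sigma_k}\,\xi'(\t)^{\T}\d .
\end{equation}
If $\|\t\|\le4$, this equals $-(\kappa/\sigma_k)\d$ and has norm at least $1$.
If $4<\|\t\|\le8$, then $\xi'(\t)=\I$ and $\d^{\T}\t\le2$. The angle between
$\d$ and $\t$ is at least $\pi/3$, so (\ref{block}) has norm at least
$\sqrt3/2$. If $\|\t\|>8$, its norm is at least $\sigma_k(8-C/\sigma_0)$, which
is at least $1$ for large $\sigma_0$.
\end{proof}

From now on, $\sigma_0$ is fixed.

\subsection{Decomposition by scales}

For a node $\nu$, let $\pi_\nu$ be the product, over its proper ancestors, of
$W(\alpha)$ where the path to $\nu$ turns right and $1-W(\alpha)$ where it turns
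left. Expanding (\ref{recursion}) gives $h_\rt=\sum_\nu\pi_\nu(T_\nu+T_\nu')$.
Here, for $\nu$ of height $k$ with parent $\hat\nu$,
\begin{align*}
T_\nu&=\begin{cases}
\sigma_0(16+\beta_\nu)&\text{if $\nu$ is a leaf},\\
\sigma_kS(\alpha_\nu)+B_kW(\alpha_\nu)&\text{otherwise},
\end{cases}\\
T_\nu'&=\begin{cases}
\sigma_{k+1}W(\beta_\nu)(16+\alpha_{\hat\nu})&\text{if $\nu$ is a left child},\\
\sigma_{k+1}W(\beta_\nu)(16+\beta_{\hat\nu})&\text{if $\nu$ is a right child},\\
0&\text{if $\nu$ is the root}.
\end{cases}
\end{align*}
Hence $G=\sum_{k=0}^KG_k$, where
\begin{equation}\label{defGk}
G_k=-\sum_{\nu\text{ of height }k}\pi_\nu(T_\nu+T_\nu')
-\sigma_k^2\big[\omega(\u_k/\sigma_k)+\omega(\v_k/\sigma_k)\big].
\end{equation}

\begin{lemma}\label{scales}
For $j=0,1,2,3$, we have $\|\nabla^jG_k\|\le C\sigma_k^{2-j}$. Moreover,
$\|\sum_kc_k\nabla^2G_k\|\le C\max_k|c_k|$ for all real $c_0,\ldots,c_K$.
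\end{lemma}
\begin{proof}
Let $D_i$ denote differentiation in $(\u_i,\v_i)$. The function $G_k$ does not
depend on these blocks for $i<k$. We claim that, for $0\le j\le3$ and
$i_1,\ldots,i_j\ge k$,
\begin{equation}\label{mixed}
\|D_{i_1}\cdots D_{i_j}G_k\|\le\frac{C\sigma_k^2}{\sigma_{i_1}\cdots\sigma_{i_j}} .
\end{equation}
This estimate holds for the terms containing $\omega$. By (\ref{amplitude}), it
also holds for each $T_\nu+T_\nu'$.

The product $\pi_\nu$ has one factor for each height $i>k$, and that factor
depends only on $\u_i/\sigma_i$. The product rule applied to
$\pi_\nu(T_\nu+T_\nu')$ therefore gives at most $2^j$ terms. Fix one of them,
and let $J$ be the set of heights whose factors are differentiated, so that
$|J|\le3$. The term is bounded by the right side of (\ref{mixed}) times the
product of the factors at heights outside $J$. Sum this product over all $\nu$
of height $k$, starting with the lowest branching. A height outside $J$
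contributes $W+(1-W)=1$, and a height in $J$ contributes $2$. The sum is at most
$8$, which proves (\ref{mixed}).

Since $\sum_{i\ge k}\sigma_i^{-1}\le4/\sigma_k$, the first assertion follows.
For the second, let $|c_k|\le1$. The $(i,i')$ block of
$\sum_kc_k\nabla^2G_k$ has norm at most
\[
\sum_{k\le\min\{i,i'\}}\frac{C\sigma_k^2}{\sigma_i\sigma_{i'}}
\le 2C\,2^{-|i-i'|/2}.
\]
The symmetric matrix formed by these bounds has bounded row sums, and thus
bounded operator norm.
\end{proof}

We now switch off each component when a new variable $\tau$ exceeds its scale.
Let
\begin{equation}\label{defF}
F(\tau,\w)=\sum_{k=0}^K\phi_k(\tau)G_k(\w),\qquad
\phi_k(\tau)=\tau\,\chi(\tau/\sigma_k).
\end{equation}

\begin{lemma}\label{lift}
We have $F(0,\w)=0$ and $\partial_\tau F(0,\w)=G(\w)$. There is an absolute
constant $C_1\ge1$ such that, everywhere,
\[
\|\nabla^3F\|\le C_1,\qquad \|\nabla^2F\|\le C_1\sigma_K,\qquad
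\|\nabla G\|\le C_1\sigma_K .
\]
\end{lemma}
\begin{proof}
The identities hold because $\phi_k(\tau)=\tau$ near $0$. We have
$|\phi_k^{(j)}|\le C\sigma_k^{1-j}$ for $0\le j\le3$. By Lemma~\ref{scales},
the $k$th terms of $\nabla^2F$ and $\nabla G$ have norm at most $C\sigma_k$.
These bounds sum to at most $C\sigma_K$.

It remains to bound the third derivatives. Since $|\phi_k(\tau)|\le|\tau|$, and
$\phi_k(\tau)=0$ for $|\tau|\ge2\sigma_k$,
\[
\|\nabla_\w^3F\|\le C|\tau|\sum_{k:\ \sigma_k>|\tau|/2}\sigma_k^{-1}\le C.
\]
The derivative $\partial_\tau\nabla_\w^2F=\sum_k\phi_k'\nabla^2G_k$ is bounded
by the second assertion of Lemma~\ref{scales}. Finally, $\phi_k''$ and
$\phi_k'''$ vanish unless $\sigma_k<|\tau|<2\sigma_k$, which holds for at most
two indices $k$. Each of these contributes at most $C$ to
$\partial_\tau^2\nabla_\w F$ and to $\partial_\tau^3F$.
\end{proof}

\subsection{Hiding the directions}

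The preceding lemmas hold for all choices of the unit vectors. No orthogonality
is needed, so the blocks can be short.

\begin{lemma}\label{hiding}
Let $m=3000(K+3)$, and choose all $\a_\nu$ and $\b_\nu$ independently and
uniformly from $\{\pm m^{-1/2}\}^m$. If an algorithm evaluates $F$ and all its
derivatives at no more than $2^K$ points and outputs $\w$, then
$\beta_\rt(\w)<2$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Order the vectors recursively. The list of a leaf is $\b_\nu$. The list of an
internal node is the list of $\nu0$, then $\a_\nu$, then the list of $\nu1$,
then $\b_\nu$. Let $\d_1,\ldots,\d_N$ be the list of the root, and let
$\gamma_1,\ldots,\gamma_N$ be the corresponding scalars. Then
$N=3\cdot2^K-2\ge2^K+1$ and $\gamma_N=\beta_\rt$.

In (\ref{defGk}), the scalar $\gamma_j$ occurs only through $W(\gamma_j)$,
$S(\gamma_j)$, and the factor $16+\gamma_j$. For $j\ge2$, this last factor is
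always multiplied by $W(\gamma_{j-1})$. For the scalars of internal nodes, this
is visible in the definition of $T'$. For a leaf $\nu$ other than the leftmost,
the predecessor of $\beta_\nu$ is the scalar $\alpha$ of the lowest ancestor at
which the path to $\nu$ turns right, and $W(\alpha)$ is a factor of $\pi_\nu$.

Let $F^{[i]}$ be obtained from (\ref{defGk}) and (\ref{defF}) by replacing
$W(\gamma_j)$ and $S(\gamma_j)$ with zero for all $j\ge i$. By the last
paragraph, $F^{[i]}$ is determined by $\d_1,\ldots,\d_i$. Moreover,
$F=F^{[i]}$ in a neighborhood of every point at which
\begin{equation}\label{good}
\gamma_j<1/2\qquad\text{for all }j\ge i .
\end{equation}

Fix the random choices of the algorithm. We may assume that it makes exactly
$2^K$ evaluations and that it is defined for all sequences of answers. Count
its output as point number $2^K+1$. Consider the simulated run in which
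evaluation $i$ is answered using $F^{[i]}$. Its $i$th point depends only on
$\d_1,\ldots,\d_{i-1}$. For $j\ge i$, Hoeffding's inequality and $\|\xi\|\le16$
show that $\gamma_j\ge1/2$ at this point with probability at most
$e^{-m/2048}$. Thus (\ref{good}) holds at the $i$th point for every $i$, except
with probability at most
\[
N^2e^{-m/2048}\le2^{2K+4}e^{-m/2048}\le1/4 .
\]
On this event, induction on $i$ shows that the simulated run is the actual run.
Its output has $\gamma_N<1/2$.
\end{proof}

\subsection{The convex problem}

Let $n=1+2(K+1)m$, and take the single constraint
\begin{equation}\label{halfspace}
P=\{\x\in\R^n:\ x_1\ge1\}.
\end{equation}
To reach every $M>1$, we combine a small multiple of $F$ with a cubic whose
third derivative has norm exactly one. Write $\q=(\tau,\w)$, and let
\[
Z(\q)=\frac{\tau^3-3\tau\|\w\|^2}{6},\qquad
\nabla^2Z(\q)=\begin{bmatrix}\tau&-\w^{\T}\\-\w&-\tau\I\end{bmatrix}.
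\]
The eigenvalues of this matrix are $\pm\|\q\|$ and $-\tau$. Since it is linear
in $\q$, we have $\|\nabla^3Z\|=1$.

For $0<\eta\le1$ and $\rho=2C_1\sigma_K$, define
\[
\zeta(\q)=1-W\big(1+\eta\ln(\|\q\|/\rho)\big),\qquad \zeta(\0)=1 .
\]
This smooth function equals $1$ for $\|\q\|\le\rho$ and $0$ for
$\|\q\|\ge\rho e^{1/\eta}$. It satisfies $\|\nabla^j\zeta\|\le C\eta\|\q\|^{-j}$
for $j=1,2,3$. Also $\|\nabla^jZ\|\le\|\q\|^{3-j}$ for $0\le j\le3$. The product
rule gives an absolute constant $C_2\ge1$ with
\begin{equation}\label{cubic}
\|\nabla^3(\zeta Z)\|\le1+C_2\eta,\qquad
\|\nabla^2(\zeta Z)\|\le C_2\rho e^{1/\eta}.
\end{equation}
Given $M>1$ and $0<\delta\le1/2$, set
\[
\eta=\min\Big\{1,\frac{M-1}{C_1+C_2}\Big\},\qquad
\lambda=\frac{\delta}{C_2\rho e^{1/\eta}},\qquad
\Phi=(1-\eta)\zeta Z+\eta F,
\]
and define
\begin{equation}\label{deff}
f(\x)=\frac12\|\x\|^2+\lambda^3\,\Phi\Big(\frac{\x-\e_1}{\lambda}\Big).
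\end{equation}

\begin{lemma}\label{convex}
The problem given by (\ref{halfspace}) and (\ref{deff}) satisfies (B1)--(B3).
There is $c_M\in(0,1/10]$, depending only on $M$, with the following property.
If $\epsilon\le c_M\delta/\sigma_K$ and $\x=(x_1,\lambda\w)$ is the primal part
of an $\epsilon$-solution, then $\beta_\rt(\w)\ge2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lift} and (\ref{cubic}) give $\lambda\|\nabla^2\Phi\|\le\delta$ and
$\|\nabla^3\Phi\|\le1+(C_1+C_2)\eta\le M$. These are (B1) and (B2), and (B3) is
clear.

We first consider the point $\hat\x=(1,\lambda\w)$. Since $\Phi(0,\cdot)=0$, we
have $\nabla_\w^2\Phi(0,\w)=\0$. The last $n-1$ components of
$\H(\hat\x)\hat\x$ are therefore $\lambda\nabla\psi(\w)$, where
\begin{align*}
\psi(\w)&=\tfrac12\|\w\|^2+\partial_\tau\Phi(0,\w)\\
&=\eta\big[\tfrac12\|\w\|^2+G(\w)\big]
+\tfrac12(1-\eta)\big(1-\zeta(0,\w)\big)\|\w\|^2 .
\end{align*}
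Suppose that $\beta_\rt(\w)<2$. If $\|\w\|\le\rho$, the last term has zero
gradient, and Lemma~\ref{gradient} applies. If $\|\w\|>\rho$, the last term is
radially nondecreasing, so the radial derivative of $\psi$ is at least
$\eta(\rho-C_1\sigma_K)\ge\eta$. In both cases,
\begin{equation}\label{large}
\|\nabla\psi(\w)\|\ge\eta/2 .
\end{equation}

Now let $(\x,s,z)$ be an $\epsilon$-solution with $\epsilon\le1/10$. Then
$s,z\ge0$ and
\[
\|\H(\x)\x-z\e_1\|\le\epsilon,\qquad |x_1-s-1|\le\epsilon,\qquad sz\le\epsilon.
\]
Thus $x_1\ge0.9$ and $z\ge\|\x\|/2-\epsilon\ge1/3$. It follows that
$s\le3\epsilon$ and $|x_1-1|\le4\epsilon$. The last $n-1$ components of
$\H(\x)\x$ have norm at most $\epsilon$. By (B1),
$\|\lambda\w\|\le\epsilon+(1.4+\|\lambda\w\|)/2$, so $\|\lambda\w\|\le1.6$ and
$\|\hat\x\|\le2$. Consequently,
\[
\|\H(\hat\x)\hat\x-\H(\x)\x\|\le\big(M\|\hat\x\|+\|\H(\x)\|\big)\,|x_1-1|
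\le(8M+6)\epsilon .
\]
Hence $\lambda\|\nabla\psi(\w)\|\le(8M+7)\epsilon$. This contradicts
(\ref{large}) if $(8M+7)\epsilon\le\lambda\eta/3$. The lemma therefore holds
with $c_M=\eta e^{-1/\eta}/\big(6C_1C_2(8M+7)\big)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $M>1$, there is $c>0$ with the following property. Let
$0<\delta\le1/2$ and $0<\epsilon\le c\delta$. Then there are a dimension
$n\le C\log^2(\delta/\epsilon)$ and a finite family of $C^\infty$ objectives
satisfying (B1)--(B3) with the feasible set (\ref{halfspace}), such that every
randomized algorithm using at most $c\delta^2/\epsilon^2$ evaluations fails, on
some member of the family, to return an $\epsilon$-solution with probability at
least $3/4$.
\end{theorem}
\begin{proof}
Take $c=c_M^2/(2\sigma_0^2)$, and let $K$ be the largest integer with
$\sigma_K\le c_M\delta/\epsilon$. Then $K\ge1$ and
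$c\delta^2/\epsilon^2\le2^K\le\delta^2/\epsilon^2$. With $m=3000(K+3)$, the
dimension is as stated.

The family consists of the functions (\ref{deff}) for all choices of vectors in
Lemma~\ref{hiding}. Only $F$ depends on these vectors, so an evaluation of $f$
can be answered by one evaluation of $F$. By Lemmas~\ref{hiding}
and~\ref{convex}, the probability of failure, averaged over the family, is at
least $3/4$. The same bound therefore holds for some member.
\end{proof}

For fixed $M>1$, Theorems~\ref{upper} and~\ref{main} match in both $\delta$ and
$\epsilon$.

\begin{remark}
As convex programs, the hard problems are trivial. The function (\ref{deff})
equals $\|\x\|^2/2$ on the hyperplane $x_1=1$ and near the origin. Its minimizer
on $P$ is thus $\e_1$, with multiplier in $[1/2,3/2]$. Constraint qualification,
second order sufficiency, and strict complementarity, which are (A1)--(A3) of
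\cite{yang}, all hold. For the initial point $\x^0=\0$, $s^0=z^0=1$, the initial
residuals and the distance in (A5) of \cite{yang} are bounded by absolute
constants. The other assumptions there concern the run of the algorithm, and
Theorem~\ref{main} places no restriction on the run.

With $\delta=1/2$ and $M=2$, Theorem 4.2 of \cite{yang} would give
$O(\log^4(1/\epsilon))$ iterations for (\ref{test}), whereas
$\Omega(\epsilon^{-2})$ are necessary. The proof of Proposition 3.1 there omits
the term $(\H(\x^{k+1})-\H(\x^k))\x^{k+1}$ from $\r_C^{k+1}-\r_C^k$. This term
vanishes for quadratic objectives, but in general it is of first order in the
step.
\end{remark}

\section{Explicit objective functions}\label{sec:explicit}

Theorem~\ref{main} concerns objectives that are known only through evaluations.
We now consider $f(\x)=\sum_if_0(x_i)$ for a fixed, known function $f_0$, and we
drop (B1)--(B3). Up to a constant, $g(\x)=\sum_ig_0(x_i)$, where
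\[
g_0(t)=tf_0'(t)-f_0(t),\qquad g_0'(t)=tf_0''(t).
\]
If $tf_0''(t)$ is nondecreasing, the modified system is the KKT system of a
convex problem. This fails for the logarithm.

\medskip\noindent{\bf Example.} The first test problem of \cite{yang} minimizes
$x_1-5\ln x_1+x_2-7\ln x_2-15$ over $[1,10]^2$ subject to $x_1+x_2\le10$. Here
$g=5\ln x_1+7\ln x_2$ up to a constant. The reported answer $(1,1)$ is the
minimizer of $g$. Its objective value is $-13$, while the feasible point $(5,5)$
has value less than $-24$.

\medskip
We use the following theorem of Fearnley, Goldberg, Hollender, and Savani. All
numbers in this section are encoded in binary.

\begin{theorem}[\cite{fghs24}]\label{qp}
The following problem is CLS-complete. Given a quadratic polynomial $q$ with
rational coefficients and a rational $\epsilon_0>0$, find $\u\in[0,1]^d$ such
that $\partial_iq(\u)\le\epsilon_0$ whenever $u_i>0$, and
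$\partial_iq(\u)\ge-\epsilon_0$ whenever $u_i<1$.
\end{theorem}

We also need a short polyhedral approximation of the square. It is a relaxation
of Yarotsky's construction \cite{yarotsky17}, in the spirit of \cite{bn01}.

\begin{lemma}\label{square}
For $t_0\in[0,1]$, let $V_j(t_0)$ be the maximum of $\sum_{i=1}^j4^{-i}t_i$
subject to $0\le t_i\le2\min\{t_{i-1},1-t_{i-1}\}$ for $i=1,\ldots,j$. Then
$|t_0-V_j(t_0)-t_0^2|\le4^{-j-1}$.
\end{lemma}
\begin{proof}
The claim holds for $V_0=0$. We have
$V_j(t_0)=\frac14\max_{t_1}\,(t_1+V_{j-1}(t_1))$. By induction, replacing
$V_{j-1}(t_1)$ with $t_1-t_1^2$ changes this by at most $4^{-j-1}$. Since
$2t_1-t_1^2$ increases on $[0,1]$, the new maximum occurs at
$t_1=2\min\{t_0,1-t_0\}$, and the resulting value is $t_0-t_0^2$.
\end{proof}

\begin{theorem}\label{cls}
Let $f_0$ be a fixed convex $C^4$ function on an open interval. Suppose that, at
some rational $\bar t$, we have $g_0'(\bar t)\ne0$ and $g_0''(\bar t)<0$, and
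that $\kappa=-g_0''(\bar t)/g_0'(\bar t)$ is rational. Then it is CLS-hard to
find an $\epsilon$-solution for $f(\x)=\sum_if_0(x_i)$, given $\epsilon>0$ and a
nonempty rational polytope in the domain of $f$. This applies to $-\ln t$ and
$1/t$ with $\bar t=1$, and to $e^t$ with $\bar t=-2$.
\end{theorem}
\begin{proof}
Take an instance of Theorem~\ref{qp}. Apply the identity
\[
ab=2\Big(\frac{a+b}{2}\Big)^2-\frac{a^2+b^2}{2}
\]
to $u_iu_j$ when its coefficient in $q$ is positive. When the coefficient is
negative, apply it after writing $-u_iu_j=u_i(1-u_j)-u_i$. After dividing $q$
and $\epsilon_0$ by a large integer, $\hat q(\u)=q(\u)+\|\u\|^2$ is an affine
function plus a nonnegative combination of squares of affine forms that map
$[0,1]^d$ into $[0,1]$. Choose a rational $L\ge\|\nabla^2q\|+2$, and let
$\epsilon_1=\epsilon_0^2/(24L)$.

Replace each square $t_0^2$ in $\hat q$ by $t_0-\sum_i4^{-i}t_i$, with the
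constraints of Lemma~\ref{square}, and let the variable $r$ equal the resulting
affine expression. With polynomially many auxiliary variables $\t$, this gives a
polytope $Q$ of points $(\u,r,\t)$, with $\u\in[0,1]^d$, that has two
properties. Every point of $Q$ has $r\ge\hat q(\u)-\epsilon_1$. Every
$\u\in[0,1]^d$ extends to a point of $Q$ with $r\le\hat q(\u)+\epsilon_1$.

For a small rational $\theta>0$, let $P$ be the image of $Q$ under the injective
affine map
\[
X(\u,r,\t)=(\bar t,\ldots,\bar t)
+(\theta\u,\ -\theta\u,\ \theta^2\kappa r,\ \theta^3\t).
\]
Write $P=\{\x:\A_I\x\ge\b_I\}$, using two inequalities for each equation.
Taylor's formula gives, uniformly on $Q$,
\begin{equation}\label{taylor}
\Big\|\frac{\nabla(g\circ X)}{\theta^2|g_0''(\bar t)|}-(-2\u,1,\0)\Big\|
\le\Gamma_0\theta,
\end{equation}
where $\Gamma_0$ is independent of $\theta$ and $\log\Gamma_0$ is polynomial in
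the input size. Fix $\theta$ of polynomial bit length such that
$\Gamma_0\theta\,{\rm diam}(Q)\le\epsilon_1/2$ and all coordinates of points of
$P$ lie in a fixed compact subinterval of the domain of $f_0$.

Let $(\x,\s,\z)$ be an $\epsilon$-solution for $P$. Below, $\Gamma$ denotes
bounds that are independent of $\epsilon$ and have polynomial logarithms. By
Hoffman's error bound for rational systems, linear programming finds
$\hat\x\in P$ with $\|\hat\x-\x\|\le\Gamma\epsilon$. Replace $\z$ by a basic
optimal solution of
\[
\min\{\s^{\T}\z':\ \A_I^{\T}\z'=\A_I^{\T}\z,\ \z'\ge\0\}.
\]
This preserves (\ref{test}). Since $\A_I^{\T}\z=\nabla g(\x)-\r_C$, Cramer's
rule now gives $\|\z\|\le\Gamma$ for $\epsilon\le1/\Gamma$. For every
$\x'\in P$,
\[
\nabla g(\x)^{\T}(\x'-\x)\ge\r_C^{\T}(\x'-\x)-\z^{\T}\s-\z^{\T}\r_I
\ge-\Gamma\epsilon .
\]
As $\nabla g$ is Lipschitz near $P$, the same bound holds at $\hat\x$ with a
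larger $\Gamma$. Choose $\epsilon\le1/\Gamma$ of polynomial bit length so that
$\Gamma\epsilon\le\theta^2|g_0''(\bar t)|\epsilon_1/2$, and write
$\hat\x=X(\u,r,\t)$. By (\ref{taylor}),
\[
r'-r-2\u^{\T}(\u'-\u)\ge-\epsilon_1\qquad\text{for all }(\u',r',\t')\in Q .
\]
The two properties of $Q$ then yield
\begin{equation}\label{prox}
q(\u')+\|\u'-\u\|^2\ge q(\u)-3\epsilon_1\qquad\text{for all }\u'\in[0,1]^d .
\end{equation}

Let $\u'$ be the projection of $\u-\nabla q(\u)/L$ onto $[0,1]^d$. The left side
of (\ref{prox}) is at most $q(\u)-\frac L2\|\u'-\u\|^2$, so
$\|\u'-\u\|^2\le6\epsilon_1/L$. The vector $-\nabla q(\u)-L(\u'-\u)$ lies in the
normal cone of the cube at $\u'$. Its distance from $-\nabla q(\u')$ is at most
$2L\|\u'-\u\|\le\epsilon_0$. Thus $\u'$ solves the instance of
Theorem~\ref{qp}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We studied the KKT system in which the gradient is replaced by the product of
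the Hessian and the iterate. Under (B1)--(B3), for fixed $M>1$ and small
$\epsilon/\delta$, its worst-case evaluation complexity is
$\Theta(\delta^2/\epsilon^2)$. On this class, arcs, infeasible iterates, higher
derivatives, and randomization improve the worst-case bound of the projection
algorithm by at most a constant factor. For $M<1$ and $\delta\le(1-M)/6$, the
bound is logarithmic. For several standard explicit objectives, the system has
no polynomial time algorithm unless every problem in CLS has one.

These results concern the modified system only, and they do not limit infeasible
interior-point methods that use the true gradient. We have not determined the
complexity at $M=1$, the optimal dependence on $M$, or the complexity in a fixed
dimension.

\begin{thebibliography}{99}

\bibitem{bwyy09} H. H. Bauschke, X. Wang, J. Ye, and X. Yuan, Bregman distances
and Chebyshev sets, J. Approx. Theory, 159 (2009), 3--25.

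\bibitem{bn01} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the
second-order cone, Math. Oper. Res., 26 (2001), 193--205.

\bibitem{bm20} S. Bubeck and D. Mikulincer, How to trap a gradient flow,
Proceedings of COLT, 2020.

\bibitem{cdhs20} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds
for finding stationary points I, Math. Program., 184 (2020), 71--120.

\bibitem{fghs23} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, The
complexity of gradient descent: CLS = PPAD $\cap$ PLS, J. ACM, 70 (2023),
Article 7.

\bibitem{fghs24} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, The
complexity of computing KKT solutions of quadratic programs, Proceedings of
STOC, 2024.

\bibitem{kz93} K. O. Kortanek and J. Zhu, A polynomial barrier algorithm for
linearly constrained convex programming problems, Math. Oper. Res., 18 (1993),
116--127.

\bibitem{ma90} R. D. C. Monteiro and I. Adler, An extension of Karmarkar type
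algorithm to a class of convex separable programming problems with global linear
rate of convergence, Math. Oper. Res., 15 (1990), 408--422.

\bibitem{ns73} A. S. Nemirovskii and S. M. Semenov, On polynomial approximation
of functions on Hilbert space, Math. USSR Sbornik, 21 (1973), 255--277.

\bibitem{ny83} A. S. Nemirovskii and D. B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{nn94} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial
Algorithms in Convex Programming, SIAM, 1994.

\bibitem{np06} Y. Nesterov and B. T. Polyak, Cubic regularization of Newton
method and its global performance, Math. Program., 108 (2006), 177--205.

\bibitem{vavasis93} S. A. Vavasis, Black-box complexity of local minimization,
SIAM J. Optim., 3 (1993), 60--80.

\bibitem{ws16} B. Woodworth and N. Srebro, Tight complexity bounds for
optimizing composite objectives, Proceedings of NIPS, 2016.

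\bibitem{wu26} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and
Z. Lin, Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic
dimension, arXiv:2610.22208, 2026.

\bibitem{yang} Y. Yang, A polynomial time infeasible interior-point arc-search
algorithm for convex optimization, Optim. Eng., 24 (2023), 885--914. Statement
numbers refer to the arXiv version of 2022.

\bibitem{yarotsky17} D. Yarotsky, Error bounds for approximations with deep ReLU
networks, Neural Networks, 94 (2017), 103--114.

\end{thebibliography}

\end{document}
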